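# Exact Optimality of Greedy Fusion for Symmetric Sensors in Relay Trees of Odd Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary hypothesis testing in a balanced relay tree in which every fusion node has an odd number $M$ of children and sends one bit. The hypotheses are equally likely. The sensors are identical, binary and symmetric, and they are either conditionally independent or correlated through a symmetric Markov process on the tree. The greedy strategy is then recursive majority. We prove that it exactly minimizes the error probability, at every height and noise level, among strategies that use one rule per level and among strategies in which each node chooses its own quota rule. It is optimal among all one-bit strategies if $M=3$, or if the noise is below a constant depending only on $M$. For every odd $M$ we also prove two bounds on arbitrary one-bit strategies. With correlated sensors, none improves on the detection threshold of greedy fusion. With independent sensors, none saves more than a bounded number of levels. Both bounds use a sharp entropy inequality for monotone Boolean functions.

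## I. Introduction

In distributed detection, sensor observations reach a decision maker through nodes that can forward only short messages. Each node must be assigned a fusion rule, and the quality of that rule depends on how its output will be used later. The natural *greedy* strategy ignores this dependence and has every node send its own best guess. How much this loses depends on the network.

In the *parallel network*, likelihood-ratio tests are optimal, but identical sensors may need different thresholds [2], [3]. In the *tandem network*, the error probability decays subexponentially [4]. For *bounded-height trees*, Tay, Tsitsiklis and Win [5] give conditions under which majority rules attain the best error exponent within a restricted class of strategies.

For *trees of unbounded height*, most results concern the order of the exponent [6]–[8]. Consider a tree of height $h$ and odd degree $M$. Kanoria and Montanari [7] show that every one-bit strategy has error probability at least $\exp(-C((M+1)/2)^h)$, and that recursive majority achieves a bound of the same form with a different constant. This leaves room for a ratio of error probabilities that is doubly exponential in $h$.

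Zhang, Chong, Pezeshki, Moran and Howard [1] ask for the optimal strategy itself, and for the loss incurred by the greedy one. For binary trees with one rule per level, they formulate a dynamic program and give an example in which greedy fusion is suboptimal at height three. They leave open $M$-ary trees, different rules within a level, and correlated sensors.

The standard model of *correlated sensors on a tree* is the broadcast process, with correlation $\theta$ along each edge. Centralized detection is possible exactly when $M\theta^2>1$; see [9]. Mossel [10] found the threshold for one-bit fusion when all nodes use the same antisymmetric rule, and Chen [11] examined asymmetric rules. Jain, Koehler, Liu and Mossel [12] proved that bounded messages, with one rule per level, cannot reach the centralized threshold. They did not determine the one-bit threshold.

We address two questions for odd $M$, equal priors and symmetric sensors:

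1. Is greedy fusion exactly optimal at a given finite height?
2. How much can be gained by giving every node an arbitrary rule of its own?

Theorem 1 answers the first question affirmatively for the level-wise strategies of [1] and for node-dependent quota rules. It covers all one-bit strategies when $M=3$ or the noise is small. Theorem 2 bounds the gain in the second question for every odd $M$, and gives the exact one-bit threshold for correlated sensors. We do not prove exact finite-height optimality against arbitrary rules at all noise levels when $M\ge5$.

Several ideas come from earlier work. Boppana [13] used binary entropy as a potential for amplification by AND/OR formulas. Hajek and Weller [14] and Evans and Schulman [15] compared noisy gates with majority by induction over a formula. The sorting argument in Proposition 5 is adapted from [7]. The proof of Proposition 4 combines monotone transport with the arithmetic–geometric mean inequality, in the spirit of Barthe [16].

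## II. Problem Formulation

Let $M=2k-1$, where $k\ge2$ is an integer. Consider the complete $M$-ary tree with the sensors at level $0$ and the fusion center at level $h\ge1$.

Every node has a hidden binary *state*. The state of the root is the hypothesis, and it is uniformly distributed. Independently along each edge, a child copies the state of its parent with probability $(1+\theta)/2$, where $0<\theta\le1$. Each sensor sends its own state, flipped independently with probability $\epsilon\in[0,1/2)$. The case $\theta=1$ gives conditionally independent sensors. We exclude the noiseless case $(\theta,\epsilon)=(1,0)$.

A *fusion rule* maps $M$ bits to one bit, possibly using independent randomization. A *strategy* assigns a rule to every nonleaf node, and the output of the root is the decision. We distinguish two subclasses.

- In a *level-wise strategy*, all nodes at the same level use the same rule. That rule is arbitrary.
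- In a *quota strategy*, each node selects a subset of its children and a quota, possibly at random. It sends $1$ if the number of ones in that subset reaches the quota. The choices may differ from node to node.

Let $P_h^*$ be the minimum error probability over all strategies.

When its inputs are identical and symmetric, the unit-threshold likelihood-ratio test is the majority rule, and its output is again symmetric. Hence the greedy strategy is recursive majority. With $m(p)=\mathbb P\{\mathrm{Bin}(M,p)\ge k\}$, its error probability $e_h$ is given by

$$e_0=\epsilon,\qquad c_j=\frac{1-\theta}{2}+\theta e_j,\qquad e_{j+1}=m(c_j).\tag{1}$$

We also write

$$\lambda=m'(1/2)=M\binom{M-1}{k-1}2^{1-M}.$$

## III. Main Results

**Theorem 1.** *Let $M\ge3$ be odd. For every height $h$, the greedy error probability $e_h$ is the minimum error probability over each of the following classes:*

*(a) all level-wise strategies, for every $\theta$ and $\epsilon$;*

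*(b) all quota strategies, for every $\theta$ and $\epsilon$;*

*(c) all strategies, for every $\theta$ and $\epsilon$, if $M=3$;*

*(d) all strategies, if $\max(\epsilon,1-\theta)\le\eta_M$, where $\eta_M>0$ depends only on $M$.*

**Theorem 2.** *Let $M\ge3$ be odd.*

*(a) If $\theta\lambda\le1$, then $P_h^*\to1/2$. If $\theta\lambda>1$, then $\sup_h e_h<1/2$.*

*(b) If $\theta=1$, then $e_{h+n_M}\le P_h^*\le e_h$ for all $h$ and $\epsilon$, where the integer $n_M$ depends only on $M$.*

We first construct a family of regions of error probability pairs. We then bound how far a single fusion can enlarge a region. The theorems follow by induction in Section III-E.

### A. Regions of Operating Points

The *operating point* of a bit, relative to a binary state, is the pair $(p,q)$ of probabilities that the bit equals $1$ under states $0$ and $1$. The inputs of a rule are always independent given the state.

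Let $H(p)=-p\log p-(1-p)\log(1-p)$, with natural logarithms, and put

$$\psi(p)=\int_{1/2}^p\frac{dt}{H(t)},\qquad d(e)=\psi(1-e)-\psi(e).$$

As $u\to0$ we have $H(u)=u(\log(1/u)+O(1))$, and therefore

$$\psi(1-u)=-\psi(u)=\log\log\frac1u+C_0+O\!\left(\frac1{\log(1/u)}\right)\tag{2}$$

for a constant $C_0$. In particular, $\psi$ maps $(0,1)$ onto $\mathbb R$. The function $\mu(t)=-t^{-1}\log(1-t)$ is strictly increasing, and

$$\Big(\log\frac t{H(t)}\Big)'=\frac{\mu(t)}{H(t)},\qquad \Big(\log\frac{1-t}{H(t)}\Big)'=-\frac{\mu(1-t)}{H(t)}.\tag{3}$$

For $r>0$ define

$$\mathcal R(r)=\{(p,q)\in(0,1)^2:|\psi(q)-\psi(p)|\le r\}\cup\{(0,0),(1,1)\}.$$

This set is compact. It is invariant under exchanging the two states and under complementing the bit. It is also convex, because its upper boundary $T(p)=\psi^{-1}(\psi(p)+r)$ satisfies $T'=H(T)/H(p)$ and

$$(\log T')'=\frac{H'(T)-H'(p)}{H(p)}\le0.$$

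A *profile* is a positive continuous function on $(0,1)$ that is symmetric about $1/2$. It is *peaked* if it is nonincreasing on $[1/2,1)$.

**Lemma 1.** *Let $u_1,u_2$ be profiles such that $u_1/u_2$ is peaked. Let $0<p\le q<1$ and $0<e<1/2$. If $\int_p^q 1/u_1\le\int_e^{1-e}1/u_1$, then $\int_p^q 1/u_2\le\int_e^{1-e}1/u_2$.*

*Proof.* Put $\chi=1_{[p,q]}-1_{[e,1-e]}$ and $\gamma=u_1(e)/u_2(e)$. Then $\chi\cdot(u_1/u_2-\gamma)\le0$ everywhere. Hence $\int\chi/u_2\le\gamma\int\chi/u_1\le0$. ∎

Taking $u_1=H$ and $u_2=1$ bounds the error probability:

$$(p,q)\in\mathcal R(d(e))\quad\Longrightarrow\quad \tfrac12(p+1-q)\ge e.\tag{4}$$

Replacing the state of a node by the state of its parent shrinks $(p,q)$ about its midpoint by the factor $\theta$. The next lemma controls this step.

**Lemma 2.** *Shrinking by the factor $\theta$ maps $\mathcal R(d(e))$ into $\mathcal R(d(c))$, where $c=(1-\theta)/2+\theta e$.*

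*Proof.* Assume $p<q$, and shrink by the factor $\exp(-t)$ at time $t$. Then $r=\psi(q)-\psi(p)$ satisfies $dr/dt=-E/2$, where

$$E=(q-p)\Big(\frac1{H(p)}+\frac1{H(q)}\Big).$$

We claim that, for fixed $r$, the quantity $E$ is smallest when $p+q=1$. Slide the pair with velocities $H(p)$ and $H(q)$, which preserves $r$. With $z=(H(q)-H(p))/(q-p)$, the derivative of $E$ is

$$(q-p)\left[\frac{z-H'(q)}{H(q)}-\frac{H'(p)-z}{H(p)}\right].$$

Both numerators are nonnegative by concavity. If $p+q\ge1$, then $H(q)\le H(p)$, and the first numerator exceeds the second by

$$\frac1{q-p}\int_p^q\frac{2s-p-q}{s(1-s)}\,ds\ge0.$$

The claim follows by symmetry.

Let $E_0(r)$ denote the minimum value of $E$. Then $\int_{r(t)}^{r(0)}dr/E_0(r)\ge t/2$, with equality for the pair $(e,1-e)$. Taking $t=\log(1/\theta)$ and using $r(0)\le d(e)$ gives $r(t)\le d(c)$. ∎

For a Boolean function $f$, let $f(\mathbf p)$ be its expectation on independent bits with means $p_1,\dots,p_M$. For monotone $f$, put

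$$K(f,\mathbf p)=\sum_iH(p_i)\,\partial_if(\mathbf p).$$

This is the derivative of $f$ along the path

$$p_i(s)=\psi^{-1}(\psi(p_i)+s).\tag{5}$$

**Lemma 3.** *Suppose that $(f(\mathbf p),f(\mathbf p(r)))\in\mathcal R(r')$ for every nonconstant monotone $f$ and every $\mathbf p\in(0,1)^M$. Then every rule maps inputs in $\mathcal R(r)$ to an output in $\mathcal R(r')$. For inputs with a common operating point, it suffices to check the $j$-out-of-$M$ rules with all $p_i$ equal.*

*Proof.* Suppose that an output $(P,Q)$ lies outside $\mathcal R(r')$. After exchanging the states, we may assume $P<Q$. The two input laws have the same support, so $0<P<1$. Let $\tau>0$ be the slope of the upper boundary of $\mathcal R(r')$ at $P$. By convexity,

$$Q-\tau P>\max_{(p,q)\in\mathcal R(r')}(q-\tau p).\tag{6}$$

Replace any constant inputs by nonconstant ones that the rule ignores, and complement inputs so that $p_i\le q_i$. Next, replace the rule by the likelihood-ratio test with threshold $\tau$, which is monotone. Finally, raise each $q_i$ to $p_i(r)$. None of these steps decreases $Q-\tau P$, which contradicts the hypothesis. For identical inputs, the test is constant or is a $j$-out-of-$M$ rule. ∎

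### B. Identical Inputs

Let $I_{a,b}$ be the distribution function of the Beta$(a,b)$ law. On identical inputs, the $j$-out-of-$M$ rule acts as $I_{j,M+1-j}$. In particular, $m=I_{k,k}$. We look for a scale on which majority is the best of these rules at every output probability. Noninteger parameters will be needed in Section III-D.

Fix a real number $\kappa\ge1$, and write $\ell=\log(p/(1-p))$. Under the Beta$(\kappa,\kappa)$ law, $\ell$ has the even density $g(\ell)=(p(1-p))^\kappa/\mathrm B(\kappa,\kappa)$. Its Stein kernel is the even function

$$w_\kappa(\ell)=\frac1{g(\ell)}\int_\ell^\infty y\,g(y)\,dy.$$

Define profiles $\phi_\kappa$ and $\Phi_\kappa$ by

$$\phi_\kappa(p)=p(1-p)w_\kappa(\ell),\qquad \Phi_\kappa(I_{\kappa,\kappa}(p))=\phi_\kappa(p)\,I_{\kappa,\kappa}'(p).\tag{7}$$

Note that $\phi_1=H$, since both functions vanish at $0$ and have derivative $-\ell$.

**Lemma 4.** *The function $w_\kappa$ is convex in $\ell$ and grows at most linearly. The profiles $H/\phi_\kappa$ and $\Phi_\kappa/H$ are peaked.*

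*Proof.* Let $\rho=-\log(4p(1-p))=2\log\cosh(\ell/2)$, and define $W(\rho)=\ell\coth(\ell/2)$. A change of variable gives

$$w_\kappa=\int_0^\infty W(\rho+t)\exp(-\kappa t)\,dt.\tag{8}$$

With $x=1-\exp(-\rho)=\tanh^2(\ell/2)$, we have

$$W=2\sum_{n\ge0}\frac{x^n}{2n+1},\qquad W'(\rho)=2\sum_{n\ge0}\frac{x^n}{(2n+1)(2n+3)}.\tag{9}$$

Thus $W'$ increases from $2/3$ to $1$. By (8), $w_\kappa$ is increasing and convex in $\rho$, and grows at most linearly. Since $\rho$ is convex in $\ell$, the first assertion follows.

By (9), $W'/W$ is the mean of $1/(2n+3)$ under weights proportional to $x^n/(2n+1)$. This mean decreases in $x$, so $W$ is log-concave. Hence the law on $t\ge0$ with density proportional to $W(\rho+t)\exp(-t)$ decreases stochastically as $\rho$ increases. The ratio $w_\kappa/w_1$ is the mean of $\exp(-(\kappa-1)t)$ under this law, so it is nondecreasing in $\rho$. Therefore $H/\phi_\kappa=w_1/w_\kappa$ is peaked.

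For the last assertion, consider profiles $u_1,u_2$ that vanish at the endpoints and have negative second derivatives. If $u_1''/u_2''$ is nondecreasing on $[1/2,1)$, then so is $u_1/u_2$. Indeed, $u_1'/u_2'$ at $y$ is the average of $u_1''/u_2''$ over $[1/2,y]$ with weight $-u_2''$. In turn, $u_1/u_2$ at $y$ is the average of $u_1'/u_2'$ over $[y,1]$ with weight $-u_2'$.

Put $y=I_{\kappa,\kappa}(p)$ and $D(y)=g(\ell)$. Then

$$D''(y)=-2\kappa\,\mathrm B(\kappa,\kappa)\,(p(1-p))^{1-\kappa},\qquad \Phi_\kappa''(y)=-\frac1{D(y)}.$$

Applied to $D$ and $y(1-y)$, the observation shows that $D/(y(1-y))$ is nondecreasing on $[1/2,1)$. This ratio equals $H''/\Phi_\kappa''$. A second application shows that $H/\Phi_\kappa$ is nondecreasing there. ∎

**Lemma 5.** *If $a,b>0$ and $a+b=2\kappa\ge2$, then for all $p\in(0,1)$,*

$$\phi_\kappa(p)\,I_{a,b}'(p)\le\Phi_\kappa(I_{a,b}(p)).$$

*Proof.* Write $w=w_\kappa$ and $\delta=a-\kappa$. Under the Beta$(a,b)$ law, $\ell$ has a density $g_\delta$ proportional to $\exp(\delta\ell)g$. Regard the left side, which is $wg_\delta$, as a function $F$ of $y=I_{a,b}(p)$. Since $(wg)'=-\ell g$,

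$$F'(y)=\delta w(\ell)-\ell,\qquad -F(y)F''(y)=w(\ell)-\delta w(\ell)w'(\ell).$$

By convexity, the last expression is at most $w(\ell-\delta w(\ell))$. Since $w$ is even, this gives

$$-FF''\le w(F').$$

For $\delta=0$ the same calculation gives $-\Phi_\kappa\Phi_\kappa''=w(\Phi_\kappa')$.

Both $F$ and $\Phi_\kappa$ vanish at the endpoints. Suppose that $F-\Phi_\kappa$ has a positive maximum. At that point $F'=\Phi_\kappa'$, and so

$$-F''\le \frac{w(F')}{F}<\frac{w(\Phi_\kappa')}{\Phi_\kappa}=-\Phi_\kappa''.$$

Then $(F-\Phi_\kappa)''>0$ at a maximum, which is impossible. ∎

**Proposition 1.** *Let $0<c<1/2$. If all inputs have the same operating point in $\mathcal R(d(c))$, then the output of every rule lies in $\mathcal R(d(m(c)))$.*

*Proof.* By Lemma 3, it suffices to consider $I=I_{j,M+1-j}$ and $\psi(q)-\psi(p)=d(c)$. Then

$$\int_{I(p)}^{I(q)}\frac1{\Phi_k}\le\int_p^q\frac1{\phi_k}\le\int_c^{1-c}\frac1{\phi_k}=\int_{m(c)}^{1-m(c)}\frac1{\Phi_k}.$$

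The first step is Lemma 5. The second is Lemma 1 with $(u_1,u_2)=(H,\phi_k)$, and the third is (7). Now apply Lemma 1 with $(u_1,u_2)=(\Phi_k,H)$. ∎

### C. Nonidentical Inputs

**Proposition 2.** *Let $0<c<1/2$. A quota rule maps arbitrary inputs in $\mathcal R(d(c))$ to an output in $\mathcal R(d(m(c)))$.*

*Proof.* By convexity, we may assume that the rule $f$ is deterministic. Fix $\tau>0$ and maximize $f(\mathbf q)-\tau f(\mathbf p)$ over inputs in $\mathcal R(d(c))$. Choose a maximizer with the fewest nonconstant inputs. We show that these inputs have a common operating point. Proposition 1 then rules out (6), which proves the claim.

After the constants are substituted, $f$ is a $j$-out-of-$n$ rule that depends on all $n$ remaining inputs. We may assume $n\ge2$. The objective increases strictly in each $q_i$, so each $(p_i,q_i)$ lies on the upper boundary. Stationarity along that boundary gives

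$$H(q_i)\,\partial_if(\mathbf q)=\tau H(p_i)\,\partial_if(\mathbf p).\tag{10}$$

Define

$$U_i=\frac{q_iH(p_i)}{p_iH(q_i)},\qquad V_i=\frac{(1-q_i)H(p_i)}{(1-p_i)H(q_i)}.$$

By (3), $\log U_i$ and $\log V_i$ are integrals of strictly increasing functions with respect to $d\psi$, over an interval of fixed $\psi$-length. Hence both increase strictly with $p_i$. The ratio $\omega_i=U_i/V_i$ is the odds ratio of input $i$.

Let input $1$ have the largest odds ratio, and let input $2$ be any other input. Let $P_l$ and $Q_l$ be the probabilities, under the two states, that exactly $l$ of the remaining $n-2$ inputs equal $1$. Equations (10) for $i=1,2$ imply $R_1=R_2$, where

$$R_i=\frac{H(p_i)}{H(q_i)}\cdot\frac{q_iQ_{j-2}+(1-q_i)Q_{j-1}}{p_iP_{j-2}+(1-p_i)P_{j-1}}.$$

If $j=1$ or $j=n$, then $R_i$ is a fixed positive multiple of $V_i$ or of $U_i$, and so $p_1=p_2$.

Otherwise, put $L_l=Q_l/P_l$. Then

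$$R_i=t_iU_iL_{j-2}+(1-t_i)V_iL_{j-1},\qquad t_i=\frac{p_iP_{j-2}}{p_iP_{j-2}+(1-p_i)P_{j-1}},$$

and $t_i$ increases with $p_i$.

The quotient $P_{j-1}/P_{j-2}$ is a ratio of consecutive elementary symmetric polynomials in the odds of the remaining inputs. Such a ratio is homogeneous of degree one. By Newton's inequalities, it is nondecreasing in each variable. Hence $Q_{j-1}/Q_{j-2}\le\omega_1P_{j-1}/P_{j-2}$, which is equivalent to $U_1L_{j-2}\ge V_1L_{j-1}$. It follows that

$$\begin{aligned}R_1-R_2={}&(t_1-t_2)(U_1L_{j-2}-V_1L_{j-1})\\&+t_2L_{j-2}(U_1-U_2)+(1-t_2)L_{j-1}(V_1-V_2)\end{aligned}$$

has the sign of $p_1-p_2$. Again $p_1=p_2$. ∎

**Proposition 3.** *If $M=3$, the conclusion of Proposition 2 holds for every rule.*

*Proof.* By Lemma 3, we need only consider monotone rules. Up to permutation, the only ones that are not quota rules are $f=x_1\wedge(x_2\vee x_3)$ and its dual. Define the profile

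$$\Psi(y)=H(y)+z^2(1.7-0.65z),\qquad z=\sqrt{y(1-y)}.$$

We prove three facts:

1. $K(f,\mathbf p)\le\Psi(f(\mathbf p))$;
2. $\Psi(m(p))\le H(p)m'(p)$;
3. $\Psi/H$ is peaked.

By symmetry, fact 1 also holds for the dual rule. Integrating along (5), facts 1 and 2 give

$$\int_{f(\mathbf p)}^{f(\mathbf p(d(c)))}\frac1\Psi\le d(c)\le\int_{m(c)}^{1-m(c)}\frac1\Psi.$$

Fact 3 and Lemma 1 then complete the proof.

*Fact 1.* The function $H(t)/t$ is concave in $\log t$, because its derivative in $\log t$ is $-\mu(t)$. So, for $a,b\in(0,1)$ with $ab=s^2$,

$$bH(a)+aH(b)\le2sH(s)=H(s^2)+s^2(1-s)\sum_{n\ge1}\frac{s^{2n-2}}{n(2n-1)}.$$

The coefficients of the series sum to $2\log2$, so the series is at most $1+s^2/6+0.22s^3$. This is at most $(1+s)C(s)$, where $C(s)=1-0.8s+0.5s^2$. Indeed, the difference is $s(0.2-\frac7{15}s+0.28s^2)$, and the quadratic has negative discriminant. Thus

$$bH(a)+aH(b)\le H(s^2)+s^2(1-s^2)C(s).\tag{11}$$

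Let $u=1-(1-p_2)(1-p_3)$ and $y=f(\mathbf p)=p_1u$. Apply (11) to $(1-p_2,1-p_3)$ and then to $(p_1,u)$. This gives

$$K(f,\mathbf p)\le H(y)+y(1-y)C(\sqrt y)+y(1-u)C(\sqrt{1-u}).$$

The function $s^2C(s)$ is increasing and $u\ge y$, so we may replace $u$ by $y$ in the last term. Finally, $\sqrt{1+2z}\ge1+2(\sqrt2-1)z$ on $[0,1/2]$, and therefore

$$C(\sqrt y)+C(\sqrt{1-y})=2.5-0.8\sqrt{1+2z}\le1.7-0.65z.$$

*Fact 2.* Here $m(p)=p^2(3-2p)$. Let $N(t)=2(1-t)\log(1-t)+(1+2t)\log(1+2t)$. Direct expansion gives

$$H(p)m'(p)-H(m(p))=p^2(1-p)^2\left[\frac{N(p)}{p^2}+\frac{N(1-p)}{(1-p)^2}\right].$$

The function $N(t)/t^2=\int_0^1(1-s)N''(st)\,ds$ is convex, since $N''(t)=2/(1-t)+4/(1+2t)$ is convex. The bracket is therefore at least its value at $p=1/2$, which is $8\log2$.

Put $v=4p(1-p)$. At $y=m(p)$ we have $z^2=p^2(1-p)^2(3+v)$. It remains to show that $(3+v)(1.7-0.65z)\le8\log2$. The function $z=\frac v4\sqrt{3+v}$ is convex in $v$. With $\xi=1-v$, its tangent at $v=1$ gives $z\ge\frac12-\frac9{16}\xi$. Hence

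$$(3+v)(1.7-0.65z)\le(4-\xi)(1.375+0.37\xi)<5.51<8\log2.$$

*Fact 3.* We have $\Psi/H=1+(1.7-0.65z)/w_1$, where $w_1=H/z^2$ and $\rho=-2\log(2z)$. By (8) and (9), $dw_1/d\rho\ge2/3$. Also $H\le2z$, because $\log(1/t)\le(1-t)/\sqrt t$ on $(0,1)$. Therefore

$$-\frac{d\log w_1}{dz}\ge\frac{4z}{3H}\ge\frac23>\frac{0.65}{1.7-0.65z}.$$

Thus $\Psi/H$ increases with $z$, which means that it is peaked. ∎

### D. Arbitrary Rules of Any Odd Degree

The following inequality is sharp: equality holds for majority at $\mathbf p=(1/2,\dots,1/2)$. The proof compares a general rule with beta laws, one for each input.

**Proposition 4.** *For every monotone Boolean function $f$ of $M$ variables and every $\mathbf p\in(0,1)^M$,*

$$\sum_iH(p_i)\,\partial_if(\mathbf p)\le\lambda\,H(f(\mathbf p)).$$

*Proof.* For real $\kappa\ge1$, put

$$\lambda_\kappa=I_{\kappa,\kappa}'(1/2)=\frac{2\,\Gamma(\kappa+1/2)}{\sqrt\pi\,\Gamma(\kappa)},$$

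so that $\lambda_k=\lambda$. This function of $\kappa$ is increasing and log-concave, because the digamma function is increasing and concave. For $a+b=2\kappa$, Lemmas 4 and 5 give

$$H(p)I_{a,b}'(p)\le\frac{H(1/2)}{\phi_\kappa(1/2)}\,\Phi_\kappa(I_{a,b}(p))\le\lambda_\kappa H(I_{a,b}(p)).\tag{12}$$

Assume that $f$ is nonconstant, and delete the variables on which it does not depend. Write $K=K(f,\mathbf p)$. Consider the pairs $(i,x_{-i})$ for which changing $x_i$ changes $f$. Choose a random such pair $(J,X)$, giving $(i,x_{-i})$ the probability

$$\frac{H(p_i)}K\prod_{j\ne i}p_j^{x_j}(1-p_j)^{1-x_j}.$$

Let $\pi_j=\mathbb P\{J=j\}>0$, and set

$$a_j=1+\frac{\mathbb P\{J\ne j,\,X_j=1\}}{\pi_j},\qquad b_j=1+\frac{\mathbb P\{J\ne j,\,X_j=0\}}{\pi_j}.$$

Then $\kappa_j=(a_j+b_j)/2=(1+1/\pi_j)/2\ge1$ and $\sum_j\pi_j\kappa_j\le k$. Consequently,

$$\prod_j\lambda_{\kappa_j}^{\pi_j}\le\lambda.\tag{13}$$

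Put $F_j=I_{a_j,b_j}$ and $y_j=F_j(p_j)$. Along any smooth increasing path $\mathbf u(s)$, the arithmetic–geometric mean inequality gives

$$\begin{aligned}\frac d{ds}f(\mathbf u)&=K\,\mathbb E\left[\frac{\dot u_J}{H(p_J)}\prod_{j\ne J}\Big(\frac{u_j}{p_j}\Big)^{X_j}\Big(\frac{1-u_j}{1-p_j}\Big)^{1-X_j}\right]\\&\ge K\prod_j\left(\frac{\dot u_jF_j'(u_j)}{H(p_j)F_j'(p_j)}\right)^{\pi_j}.\end{aligned}$$

Use first the path $F_j(u_j)=sy_j$ and then the path $F_j(u_j)=y_j+s(1-y_j)$, each for $0<s<1$. They run from $\mathbf 0$ to $\mathbf p$ and from $\mathbf p$ to $\mathbf 1$. Integrating, and using (12) and (13), we obtain

$$f(\mathbf p)\ge\frac K\lambda\prod_j\Big(\frac{y_j}{H(y_j)}\Big)^{\pi_j},\qquad 1-f(\mathbf p)\ge\frac K\lambda\prod_j\Big(\frac{1-y_j}{H(y_j)}\Big)^{\pi_j}.$$

Both $\log(y/H(y))$ and $\log((1-y)/H(y))$ are convex in the log-odds of $y$. Indeed, they differ by the log-odds, and by (3) the first has the increasing derivative $\mu(y)/(\mu(y)+\mu(1-y))$. Let $\bar y$ have log-odds equal to the $\pi$-average of the log-odds of the $y_j$. Jensen's inequality yields

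$$f(\mathbf p)\ge\frac K\lambda\,\frac{\bar y}{H(\bar y)},\qquad 1-f(\mathbf p)\ge\frac K\lambda\,\frac{1-\bar y}{H(\bar y)}.$$

Since $y/H(y)$ is increasing, the first inequality gives $K\le\lambda H(f(\mathbf p))$ when $f(\mathbf p)\le\bar y$. The second gives the same conclusion when $f(\mathbf p)\ge\bar y$. ∎

**Proposition 5.** *Every rule maps inputs in $\mathcal R(r)$ to an output in $\mathcal R(\bar G(r))$, where*

$$\bar G(r)=\min\{\lambda r,\ r+2\log k\}.$$

*If $f$ is monotone and is not the majority rule, then for all $\mathbf p\in(0,1)^M$,*

$$(f(\mathbf p),f(\mathbf p(r)))\in\mathcal R\big(r+\log(k^2-\tfrac12)\big).$$

*Proof.* By Lemma 3, it suffices to consider a nonconstant monotone $f$. Let $Y(s)=\psi(f(\mathbf p(s)))$, so that $Y'=K/H(f)$. Proposition 4 gives $Y(r)-Y(0)\le\lambda r$.

We also have $Y'\ge1$. Indeed, for independent bits $X_i$ and $Z=f(X)$, the chain rule for mutual information gives

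$$H(f(\mathbf p))=\sum_i\mathsf I(Z;X_i\mid X_{<i})\le\sum_i\mathsf I(Z;X_i\mid X_{-i})=K(f,\mathbf p).$$

Put $a_i=\exp(-\psi(p_i))$ and

$$A=\min_{f(x)=1}\sum_ia_ix_i,\qquad B=\min_{f(x)=0}\sum_i\frac{1-x_i}{a_i}.$$

By (2), $-\log p_i(-s)\sim a_i\exp(s-C_0)$ as $s\to\infty$. Hence $-Y(-s)=s+\log A+o(1)$. Similarly, $Y(s)=s+\log B+o(1)$. Since $Y(s)-s$ is nondecreasing,

$$Y(r)-Y(0)\le r+\log(AB).$$

Order the inputs so that $a_1\le\dots\le a_M$. Let $j$ be the least index such that $f=1$ when exactly the first $j$ inputs are $1$. Rescaling all $a_i$ does not change $AB$, so assume $a_j=1$. Then

$$A\le\sum_{i\le j}a_i\le j,\qquad B\le\sum_{i\ge j}a_i^{-1}\le2k-j.$$

Thus $AB\le k^2$ always, and $AB\le k^2-1$ if $j\ne k$.

Suppose that $j=k$ and that $f$ is not majority. Put $\Delta=\sum_i(1-\min(a_i,a_i^{-1}))$. If $\Delta\ge1/3$, then $AB\le(k-\Delta/2)^2\le k^2-1/2$. Otherwise,

$$\sum_i\big(\max(a_i,a_i^{-1})-1\big)\le\frac\Delta{1-\Delta}<\frac12.$$

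Since $f$ is not majority, it accepts a vector with at most $k-1$ ones or rejects a vector with at most $k-1$ zeros. Hence $\min(A,B)\le k-1/2$, and again $AB\le k^2-1/2$. ∎

### E. Application to Relay Trees

Define $G$ by $G(d(c))=d(m(c))$ for $0<c<1/2$. This function is continuous and increasing, and $G(r)>r$. From $m'(1/2)=\lambda$, $\log m(c)=k\log c+O(1)$ and (2), we get

$$\begin{aligned}G(r)&=\lambda r+O(r^2)&&(r\to0),\\G(r)&=r+2\log k+O(\exp(-r/2))&&(r\to\infty).\end{aligned}\tag{14}$$

*Proof of Theorem 1.* We show by induction on $j$ that every message sent from level $j$ has its operating point in $\mathcal R(d(c_j))$, relative to the state of the parent. A sensor has operating point $(c_0,1-c_0)$, so this holds for $j=0$.

Consider a node at level $j+1$. Its inputs are independent given its state. We claim that its output lies in $\mathcal R(d(e_{j+1}))$ relative to that state. In cases (a), (b) and (c), this is Proposition 1, 2 and 3, respectively.

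For case (d), use (14) to choose $c^*\in(0,1/2)$ such that every $c\le c^*$ satisfies

$$m(c)\le c/2,\qquad d(m(c))\ge d(c)+\log(k^2-\tfrac12).$$

Put $\eta_M=c^*/2$. Then (1) gives $c_j\le c^*$ for all $j$. Proposition 2 covers the majority rule, and Proposition 5 covers every other monotone rule. Lemma 3 now gives the claim.

Lemma 2 completes the induction step. At the root, (4) shows that the error probability is at least $e_h$. Recursive majority belongs to all four classes and attains this value. ∎

*Proof of Theorem 2.* (a) Suppose $\theta\lambda\le1$, so that $\theta<1$. Define an increasing continuous function $S$ by $S(d(e))=d((1-\theta)/2+\theta e)$. Since $\psi$ is strictly convex on $[1/2,1)$, we have $S(r)<\theta r$.

By Proposition 5 and Lemma 2, under any strategy the level-$j$ messages lie in $\mathcal R(r_j)$, where $r_0=d(c_0)$ and

$$r_{j+1}=S(\lambda r_j)<r_j.$$

This recursion has no positive fixed point, so $r_j\to0$. The decision lies in $\mathcal R(\lambda r_{h-1})$, and (4) gives $P_h^*\to1/2$.

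Now suppose $\theta\lambda>1$. The map taking $1-2e_j$ to $1-2e_{j+1}$ is increasing, fixes $0$, and has slope $\theta\lambda$ there. Its positive orbits therefore stay bounded away from $0$.

(b) By Proposition 5, the decision of any strategy lies in $\mathcal R(\bar G^h(d(\epsilon)))$, where the exponent denotes iteration. For the greedy strategy, $d(e_h)=G^h(d(\epsilon))$. Define an increasing function $\Lambda$ by

$$\Lambda(r)=\log_\lambda r\quad(r\le1),\qquad \Lambda(r)=\frac{r-1}{2\log k}\quad(r\ge1).$$

Let $F$ be either $G$ or $\bar G$. By (14) and the definition of $\bar G$,

$$\Lambda(F(r))-\Lambda(r)-1=O\big(\min\{r,\exp(-r/2)\}\big).$$

An orbit of $F$ grows at least geometrically while it is below $1$, and at least linearly afterwards. The errors are therefore summable, uniformly in the starting point. Hence $\Lambda(F^h(r))=\Lambda(r)+h+O(1)$, with a constant depending only on $M$.

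It follows that $\bar G^h\le G^{h+n_M}$ for some $n_M$. Now (4) gives $P_h^*\ge e_{h+n_M}$. ∎

*Remark.* The one-bit threshold $1/\lambda$ equals $2/3$ for $M=3$ and $8/15$ for $M=5$. For large odd $M$ it is asymptotic to $\sqrt{\pi/(2M)}$, compared with $1/\sqrt M$ for centralized detection. For independent sensors, Theorem 2(b) shows that greedy fusion reaches any target error probability with at most $M^{n_M}$ times the optimal number of sensors, however weak the sensors are.

## IV. Concluding Remarks

For odd degree, equal priors and symmetric sensors, the $M$-ary version of the dynamic program in [1] has an explicit solution at every height: use majority at each level. The solution is unchanged by Markov correlation along the tree or by node-dependent quotas. In ternary trees, no one-bit strategy does better.

One case remains open. For $M\ge5$, outside the range of Theorem 1(d), we have not excluded a finite-height improvement from node-dependent rules that weight their inputs unequally. Theorem 2 shows that such an improvement cannot change the detection threshold, and that for independent sensors it cannot save more than a bounded number of levels. We conjecture that no improvement exists. Extending Proposition 2 to all monotone rules would prove this. Our theorems do not cover asymmetric sensors or even degrees, where the example in [1] shows that greedy fusion can be suboptimal.

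## References

[1] Z. Zhang, E. K. P. Chong, A. Pezeshki, W. Moran, and S. D. Howard, "Submodularity and optimality of fusion rules in balanced binary relay trees," arXiv:1210.4507, 2012.

[2] J. N. Tsitsiklis, "Decentralized detection," *Advances in Statistical Signal Processing*, vol. 2, 1993.

[3] W. W. Irving and J. N. Tsitsiklis, "Some properties of optimal thresholds in decentralized detection," *IEEE Trans. Automat. Control*, vol. 39, 1994.

[4] W. P. Tay, J. N. Tsitsiklis, and M. Z. Win, "On the subexponential decay of detection error probabilities in long tandems," *IEEE Trans. Inform. Theory*, vol. 54, 2008.

[5] W. P. Tay, J. N. Tsitsiklis, and M. Z. Win, "Bayesian detection in bounded height tree networks," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[6] Z. Zhang, A. Pezeshki, W. Moran, S. D. Howard, and E. K. P. Chong, "Error probability bounds for balanced binary relay trees," arXiv:1105.1187, 2011.

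[7] Y. Kanoria and A. Montanari, "Subexponential convergence for information aggregation on regular trees," arXiv:1104.2939, 2011.

[8] Z. Zhang, E. K. P. Chong, A. Pezeshki, W. Moran, and S. D. Howard, "Learning in hierarchical social networks," arXiv:1206.0652, 2012.

[9] W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman, "Broadcasting on trees and the Ising model," *Ann. Appl. Probab.*, vol. 10, 2000.

[10] E. Mossel, "Recursive reconstruction on periodic trees," *Random Structures & Algorithms*, vol. 13, 1998.

[11] B. Chen, "The suboptimality of asymmetric recursive reconstruction algorithms," MIT SPUR report, 2017.

[12] V. Jain, F. Koehler, J. Liu, and E. Mossel, "Accuracy-memory tradeoffs and phase transitions in belief propagation," *Proc. COLT*, 2019; arXiv:1905.10031.

[13] R. B. Boppana, "Amplification of probabilistic Boolean formulas," *Proc. 26th IEEE FOCS*, 1985.

[14] B. Hajek and T. Weller, "On the maximum tolerable noise for reliable computation by formulas," *IEEE Trans. Inform. Theory*, vol. 37, 1991.

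[15] W. S. Evans and L. J. Schulman, "On the maximum tolerable noise of $k$-input gates for reliable computation by formulas," *IEEE Trans. Inform. Theory*, vol. 49, 2003.

[16] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, vol. 134, 1998.
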